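# Maximum Likelihood on $n$ Taxa Phylogenetic Trees: The Number of Local Maxima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The edge lengths of a maximum likelihood (ML) tree are found by hill climbing, so it matters how many local maxima the likelihood can have. Chor, Khetan and Snir (2003) found a unique ML point on four taxa trees with two states under a molecular clock (MC), and asked for the number of local ML points without the clock.

In this work, we determine the worst case growth of this number for $n$ taxa. Fix any irreducible reversible substitution model, with equal rates across sites. On *every* unrooted binary tree, the largest number of strict local maxima, over alignments of unrestricted length, is $2^{\Theta(n^2)}$. A single large tree can thus have far more local ML points than there are tree topologies. The same order holds under MC for every rooted binary tree with linearly many cherries, and so for almost all rooted trees.

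For the Neyman and Jukes–Cantor models on these trees, it follows that the ML degree, which is the degree of the polynomial needed for an analytic solution, is also $2^{\Theta(n^2)}$. Finally, on four taxa without MC we give two state data whose local ML points are finite in number, but more than two.

**Keywords:** Maximum likelihood, phylogenetic trees, local maxima, molecular clock, ML degree, weighted parsimony, fewnomials

## 1. INTRODUCTION

Maximum likelihood [6] scores a tree by the best fit that its edge lengths can give to $n$ aligned sequences. This fit is computed by local search, and the score is right only if the search ends on the highest peak. The number of peaks is therefore a basic property of the method.

Fukami and Tateno [9] showed, for a simple model, that there is one peak when a single edge is varied. Steel [16] gave four taxa data with two ML points, and Chor, Hendy, Holland and Penny [2] gave data with a continuum of them. Under MC with two states, Yang [18] solved the three taxa problem. Chor, Khetan and Snir [3] solved both four taxa topologies, the fork in closed form and the comb through a polynomial of degree 9, and found a unique ML point in each. They asked for the number of local ML points on four taxa without MC, where the known values were one, two and infinity. Jukes–Cantor triplets under MC are treated in [1].

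Less is known for larger trees. Dinh and Matsen [5] showed that in the Kimura model the likelihood along one edge, with the others held fixed, can have many peaks. Clancy, Lyu and Roch [4] proved concavity near the true lengths, given enough two state data generated on short edges. Foroughmand-Araabi and Goliaei [8] gave an approximation scheme and a hardness result for the two state problem on a fixed tree. The number of complex critical points, called the ML degree, has been computed for some trees with at most five leaves [11, 10]. We know of no earlier determination of the growth rate of either count.

In this work we find both, up to the constant in the exponent. For any fixed irreducible reversible model and any unrooted binary tree, there is an alignment with at least $2^{n^2/192-O(n)}$ local ML points. These points are nondegenerate, and all their edge lengths are positive. No alignment has more than $2^{O(n^2)}$ strict local maxima. For comparison, there are only $2^{\Theta(n\log n)}$ topologies.

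The uniqueness found in [3] does not extend to large MC trees. A rooted tree with $c$ cherries (pairs of sister taxa) can have $2^{c^2/768-O(c)}$ local ML points under MC, which matches the upper bound when $c$ is linear in $n$. These are worst case results. Our alignments are very long, and are not sampled from the model.

Combining small examples in disjoint parts of a tree can be expected to give only $2^{O(n)}$ maxima. We need linearly many parts with *exponentially* many stable positions each. Our parts are pairs of distant edges. We design site patterns with two competing explanations, one of which places a substitution on both edges of a pair. The common length $q$ of the two edges then satisfies, roughly,

$$q=\sum_i a_i\,\frac{q^2}{q^2+\theta_i^2},$$

where $a_i$ is the frequency of the $i$-th pattern and $\theta_i$ is its threshold. The right hand side is a staircase, and every step can give a stable solution. The taxa between the two edges provide exponentially many thresholds. The main point is that all pairs can use the same taxa without disturbing one another.

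Two of our tools are classical. On short edges, likelihood behaves like weighted parsimony [7], and short edges can be enforced by adding constant sites [17, 15]. Parsimony scores are certified by edge disjoint paths, as in Menger's theorem (see [17]). The upper bound is an application of Khovanskii's theorem [13].

Section 2 introduces the notation and the short edge estimates. In Section 3 we construct the data. Sections 4 and 5 give the lower bounds without and with MC. Section 6 proves the upper bound and the consequence for analytic solutions. Section 7 returns to four taxa, and Section 8 lists open problems.

## 2. DEFINITIONS, NOTATIONS, AND SHORT EDGES

### 2.1 Definitions and Notations

Fix a set $\Sigma$ of $r\ge2$ states and an irreducible reversible rate matrix $R$, with stationary distribution $\pi$. Put $P(t)=\exp(tR)$. Choose two states, named $0$ and $1$, with $R_{01}>0$. Rescaling time, we assume $R_{00}=-1$. The model is *symmetric* if all off diagonal rates are equal. The cases $r=2$ and $r=4$ are the Neyman and Jukes–Cantor models.

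Let $T$ be an unrooted binary tree with $n$ leaves and edge lengths $\mathbf q=[q_g]$, where $0\le q_g<\infty$. Removing an edge $g$ leaves two *clades*. We call $g$ the *stem* of each, and the end of $g$ inside a clade its *top*. A clade with two leaves is a *cherry*.

A *pattern* $\alpha$ assigns states to the leaves. A *history* $h$ of $\alpha$ extends it to all vertices, and *changes* an edge if its ends get different states. Direct the edges away from any vertex $o$. The probability of $\alpha$ is

$$s_\alpha=\sum_h W_h,\qquad W_h=\pi_{h(o)}\prod_{g=(u,v)}P_{h(u)h(v)}(q_g).$$

If $\hat s_\alpha$ columns of the alignment show $\alpha$, the log likelihood is

$$\ell(\mathbf q)=\sum_{\hat s_\alpha>0}\hat s_\alpha\ln s_\alpha(\mathbf q).$$

Under MC the tree is rooted, and the parameters are the heights of its $n-1$ internal vertices. Leaves have height $0$, and an edge length is a difference of heights, required to be nonnegative. By reversibility, the two edges at the root act as one edge of the unrooted tree. The map from heights to $\mathbf q$ is linear and injective.

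In both settings the parameter space is a polyhedral cone. A *local ML point* is a strict local maximum of $\ell$ on this cone. Denote by $\Lambda(T)$, and under MC by $\Lambda_{MC}(T)$, the largest number of local ML points over all alignments.

### 2.2 Likelihood on Short Edges

Give each edge an *exponent* $x_g\ge1$, and consider lengths in the range

$$\varepsilon^{x_g}/8\le q_g\le 8\,\varepsilon^{x_g}.\tag{1}$$

In Sections 2–5, asymptotic notation refers to $\varepsilon\to0$, with the tree and the exponents fixed. It is uniform over (1).

**DEFINITION 1.** *The* cost *of a history is the sum of the exponents of the edges it changes. A pattern or history is* binary *if it uses only the states $0,1$. For a binary pattern $\alpha$, let $\mu(\alpha)$ be the least cost of a binary history, and $\mu_g(\alpha)$ the least cost of a binary history that changes $g$.*

Write $D_g(\alpha)=q_g\,\partial\ln s_\alpha/\partial q_g$.

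**CLAIM 1.** *Let $\alpha$ be a binary pattern and $g$ an edge.*

*(a) $D_g(\alpha)=O(\varepsilon^{\mu_g(\alpha)-\mu(\alpha)}+q_g)$.*

*(b) If $\alpha$ has a unique cheapest binary history, and it changes $g$, then $D_g(\alpha)=1+o(1)$.*

*(c) If $\alpha$ is the all $0$ pattern, then $D_g(\alpha)=-q_g(1+o(1))$.*

PROOF. For $a\ne b$, the function $P_{ab}$ is analytic, vanishes at $0$, and is positive for $t>0$. Hence $P_{ab}(t)=O(t)$ and $tP'_{ab}/P_{ab}=O(1)$. If $\{a,b\}=\{0,1\}$, these two quantities are $\Theta(t)$ and $1+O(t)$. Also $P_{aa}(t)=1+O(t)$ and $tP'_{aa}/P_{aa}=R_{aa}t+O(t^2)$. Thus $W_h=O(\varepsilon^{\mathrm{cost}(h)})$, and this order is exact for binary $h$.

Composing a history with a map $\Sigma\to\{0,1\}$ that fixes $0$ and $1$ gives a binary history with no new changes. So $s_\alpha=\Theta(\varepsilon^{\mu(\alpha)})$. If $h$ changes $g$, the map can be chosen to keep that change, so $\mathrm{cost}(h)\ge\mu_g(\alpha)$. For $g=(u,v)$ we have

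$$D_g(\alpha)=\sum_h\frac{W_h}{s_\alpha}\cdot\frac{q_gP'_{h(u)h(v)}(q_g)}{P_{h(u)h(v)}(q_g)},$$

and (a) follows.

A history that is not binary has at least two different binary images. So if the cheapest binary history is unique, every other history costs more, and its share $W_h/s_\alpha$ tends to $0$. This gives (b).

In (c) the all $0$ history has share $1-o(1)$. A history that changes $g$ must change another edge too, so it has share $O(\varepsilon q_g)$. The remaining histories contribute $o(q_g)$. □

## 3. CONSTRUCTING THE DATA

In this section we first build the patterns that act as steps of the staircase. We then combine them into one data set and compute the gradient of its log likelihood. Throughout, $\delta=1/10$.

### 3.1 Switching Patterns

We *mark* either all the leaves of $T$ or all its cherries. The first choice is used without MC, and the second under MC.

**PROPOSITION 1.** *Suppose there are $m\ge200$ marks. Then there exist*

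- *$k\ge m/48-3$ disjoint pairs $\{e_j,f_j\}$ of internal edges, called* free *edges,*
- *exponents $x_g\in[1,2)$ for the remaining edges, called* fixed *edges,*
- *for each $j$, binary patterns $\alpha_{j,1},\dots,\alpha_{j,S}$, where $S\ge2^{m/4-2}$, with thresholds $2-\delta/2<\tau_{j,1}<\dots<\tau_{j,S}<2$,*

*with the following properties. Choose any exponents $x_{e_j}=x_{f_j}=w_j\in(2-\delta,2)$, for $1\le j\le k$. Then for every $\alpha=\alpha_{j,i}$ and $\tau=\tau_{j,i}$:*

*(S1) If $w_j<\tau$, the cheapest binary history of $\alpha$ is unique, and changes both $e_j$ and $f_j$.*

*(S2) $\mu_g(\alpha)-\mu(\alpha)\ge2(w_j-\tau)$ for $g\in\{e_j,f_j\}$.*

*(S3) $\mu_g(\alpha)-\mu(\alpha)\ge x_g-1-3\delta$ for every other edge $g$.*

*If the cherries are marked, then pendant edges have exponent $1$ and internal edges have exponent greater than $1$.*

PROOF. *Step 1: the free edges.* Take an internal edge, and start from its side with more marks. While the current clade has more than $m/4$ marks, pass to its child clade with more marks. We reach a clade $A$ whose number of marks is in $(m/8,m/4]$. Starting from the complement of $A$ gives a second such clade $B$, disjoint from $A$. At least $m/2$ marks lie outside $A\cup B$.

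Root $A$ at its top, and call a vertex *big* if it has at least three leaves below it. If $A$ has $L$ leaves, it has $L-1$ internal vertices and at most $L/2$ cherries. So it has $a\ge L/2-1\ge m/16-1$ big vertices.

Color the vertices of $T$ black and white, with neighbors colored differently. The big vertices of $A$ form a subtree with $a-1$ edges and degrees at most $3$. Hence at least $(a-1)/3$ of them have each color. After discarding the top of $A$ and its children, at least $m/48-3$ of each color remain. The same holds in $B$.

Let $e_1,\dots,e_k$ be the edges above distinct remaining black big vertices of $A$. Let $f_1,\dots,f_k$ be the edges above distinct remaining white big vertices of $B$. None of these is the stem of a leaf or of a cherry.

*Step 2: the exponents.* Number the marks $1,\dots,m$, beginning with those outside $A\cup B$. The stem of mark $z$ gets exponent $1+\delta2^{-z}$. The stems of unmarked leaves and cherries get exponent $1$. All other fixed edges get exponent $3/2$.

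*Step 3: a system of paths.* Fix $j$, and write $e,f,w$ for $e_j,f_j,w_j$. Let $v_1,\dots,v_p$ be the path from the upper end of $e$ to the upper end of $f$. Let $C_i$ be the clade that hangs off it at $v_i$, other than the clades below $e$ and $f$. By the choice of colors, $p$ is even. Moreover $C_1,C_2\subset A$ and $C_{p-1},C_p\subset B$. So all marks outside $A\cup B$ lie in $C_3,\dots,C_{p-2}$, which we call the *middle*.

We divide the leaves of $C_1,\dots,C_p$ into *units*, each a leaf or a cherry. Initially the units are the marks, together with the leaves that belong to no mark. Merging the two leaves of a cherry into one unit, or splitting a cherry unit, reverses the parity of the number of units. With at most one such operation in each of the following five parts, we arrange that

- each of $C_1,C_2,C_{p-1},C_p$ has an odd number of units, and
- the middle has an even number of units.

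This is always possible. A clade with no cherry is a single leaf, and a middle with no cherry has exactly $p-4$ leaves. At least $m/2-2$ of the marks outside $A\cup B$ are still units.

Any even set of vertices in a tree can be split into pairs joined by edge disjoint paths: take a pairing of least total length. Apply this to the tops of the units in the middle. For $i\in\{1,2,p-1,p\}$, apply it to the tops of the units of $C_i$ together with $v_i$.

Prolong the two paths ending at $v_1$ and $v_2$ across $e$, and then to leaves in the two different child clades below $e$. Do the same at $f$. Finally, prolong every path that ends at the top of a cherry unit to one of its leaves.

We now have paths between leaves, and each unit contains exactly one path end. Let $\varphi_g$ be the number of paths through $g$. Then $\varphi_e=\varphi_f=2$, and $\varphi_g\le1$ otherwise.

Let $U$ be the set of vertices that are neither in a unit nor below $e$ or $f$. It is connected, and

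$$x_g-\varphi_g\ge1/2\quad\text{if both ends of } g \text{ are in } U.\tag{2}$$

Indeed, such an edge has $x_g\ge3/2$ unless it is the stem of a cherry whose two leaves are units. In that case edge disjointness forces these leaves to be paired with each other, so $\varphi_g=0$.

*Step 4: the patterns.* Give state $0$ to the leaves below $e$ and $f$. Give state $1$ to the four units whose paths cross $e$ or $f$. In every remaining pair of units, give one unit state $1$ and the other state $0$. Each path then joins leaves with different states.

Let $K_1$ and $K_0$ be the sums of the stem exponents of the units in states $1$ and $0$. Define the threshold $\tau$ by

$$2\tau=K_1-K_0=4+\sum_z\pm\,\delta2^{-z},$$

where $z$ runs over the marks that are units. This does not involve the exponent of any free edge.

The least such $z$ lies outside $A\cup B$, so it belongs to a pair in the middle. We give it state $0$. Its term outweighs all the others together, so $2-\delta/2<\tau<2$. At least $m/4-2$ further pairs contain a marked unit, and each can be oriented in two ways. Different orientations give different signs in the sum, and hence different thresholds. This yields $S=\lceil2^{m/4-2}\rceil$ patterns, which we order by threshold.

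*Step 5: the costs.* For $b\in\{0,1\}$, let $h_b$ be the history that equals $b$ on $U$ and is constant on each clade hanging off $U$. Then

$$\mathrm{cost}(h_0)=K_1,\qquad \mathrm{cost}(h_1)=K_0+2w=K_1+2(w-\tau)<K_1+\delta.$$

Among binary histories equal to $b$ on $U$, the unique cheapest one is $h_b$. This is because a hanging clade whose leaves have state $1-b$ needs either a change on its stem, at cost less than $2$, or at least two changes.

Let $N$ be the number of paths. It equals the number of units in state $1$, so $K_1\le N+\delta$. Any binary history $h$ changes an edge of every path, and therefore

$$\mathrm{cost}(h)\ge N+\sum_{g\text{ changed by }h}(x_g-\varphi_g).$$

The terms of $e$ and $f$ exceed $-\delta$, and the others are nonnegative. So if $h$ changes an edge $g\ne e,f$, then

$$\mathrm{cost}(h)\ge K_1-3\delta+x_g-\varphi_g.\tag{3}$$

Since $\mu(\alpha)\le K_1$, this proves (S3).

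By (2) and (3), a binary history that is not constant on $U$ costs at least $K_1+2\delta$, which is more than both $h_0$ and $h_1$. If $w<\tau$ then $h_1$ is cheaper than $h_0$, and (S1) follows.

A binary history that is $0$ on $U$ and changes $e$ or $f$ costs at least $K_1+w$. So every binary history that changes $e$ or $f$ costs at least $\mathrm{cost}(h_1)$. This proves (S2). □

**REMARK 1.** Properties (S1)–(S3) remain true if a leaf is replaced by a clade with any exponents in $[1,2)$, all of whose leaves inherit the state of that leaf. A path ending at the leaf is prolonged to a leaf of the clade, and Step 5 applies unchanged.

### 3.2 The ML System

Choose $0<\beta<\delta/2$ with $2\beta<\tau_{j,i+1}-\tau_{j,i}$ for all $j,i$, and put $w_{j,i}=\tau_{j,i}-\beta$. For every edge $g$, let $\sigma_g$ be a *split pattern*, with state $0$ on one side of $g$ and state $1$ on the other. For every fixed edge choose a *target* $b_g$, equal to $\varepsilon^{x_g}$ or $4\varepsilon^{x_g}$.

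For the moment we allow real weights in place of column counts. Our data consists of

- the all $0$ pattern, with weight $1$,
- the pattern $\sigma_g$, with weight $b_g$, for every fixed edge $g$,
- the pattern $\alpha_{j,i}$, with weight $\varepsilon^{w_{j,i}}$, for all $j$ and $i$.

A *selection* is a vector $I=(i_1,\dots,i_k)\in\{1,\dots,S\}^k$. It gives the free edges $e_j,f_j$ the exponent $w_{j,i_j}$ and the target $b_{e_j}=b_{f_j}=\varepsilon^{w_{j,i_j}}$. The data does not depend on the selection.

**PROPOSITION 2.** *For every selection and every edge $g$, throughout the range (1),*

$$\frac{\partial\ell}{\partial q_g}=\frac{b_g}{q_g}-1+o(1).\tag{4}$$

*Moreover, the matrix $[D_g(\sigma_{g'})]_{g,g'}$ tends to the identity.*

PROOF. A pattern $\alpha$ contributes its weight times $D_g(\alpha)/q_g$ to the derivative. By Claim 1(c), the all $0$ pattern contributes $-1+o(1)$.

One history of $\sigma_{g'}$ changes only $g'$, at cost $x_{g'}<2$. Every other history changes at least two edges. By Claim 1,

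$$D_{g'}(\sigma_{g'})=1+o(1),\qquad D_g(\sigma_{g'})=O(\varepsilon^{x_g+1-x_{g'}}+q_g)\quad(g\ne g').$$

This proves the statement about the matrix. It also shows that for a fixed edge $g'$, the pattern $\sigma_{g'}$ contributes $b_g/q_g+o(1)$ if $g=g'$, and $O(\varepsilon)$ otherwise.

Now consider $\alpha_{j,i}$. If $g\notin\{e_j,f_j\}$, then by (S3) its contribution is $O(\varepsilon^{w_{j,i}-1-3\delta})=O(\varepsilon^{1-4\delta})=o(1)$. If $g\in\{e_j,f_j\}$, write $w=w_{j,i_j}$. There are three cases.

- If $i=i_j$, then $w<\tau_{j,i}$. By (S1) and Claim 1(b), the contribution is $b_g/q_g+o(1)$.
- If $i>i_j$, then since $D_g=O(1)$, the contribution is $O(\varepsilon^{w_{j,i}-w})=o(1)$.
- If $i<i_j$, then by (S2) and Claim 1(a) the contribution is $O(\varepsilon^\gamma)+o(1)$, where
$$\gamma=w_{j,i}+2(w-\tau_{j,i})-w=\tau_{j,i_j}-\tau_{j,i}-2\beta>0.$$

Adding the contributions gives (4). □

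Fix linear coordinates on the parameter cone. A compact box in the interior of the cone is a *trap* if the outward derivative of $\ell$ is negative at every point of each of its facets. The maximum of $\ell$ on a trap is attained in its interior.

**CLAIM 2.** *Suppose that for all small $\varepsilon$, every selection has a trap inside its range (1). Then some alignment has at least $S^k$ nondegenerate local ML points with positive edge lengths. Its only columns are the all $0$ pattern, the split patterns, and the $\alpha_{j,i}$.*

PROOF. Fix $\varepsilon$ so small that the ranges (1) of different selections are disjoint, and the matrix of Proposition 2 is invertible on them. Traps remain traps under a small change of weights. So we may give the split patterns of the free edges small positive weights, and let all the weights vary in an open set.

The gradients of the functions $\ln s_{\sigma_g}$ span the whole space at each point of each trap. This holds under MC as well, since the map from heights to lengths is linear and injective. Hence $\nabla\ell$, as a function of the weights and the parameters together, is a submersion. By Sard's theorem, for almost all weights every critical point in the traps is nondegenerate.

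Each trap then contains a nondegenerate local maximum. Such maxima persist under small changes of the weights. We can therefore take the weights rational, and clear denominators. □

## 4. COUNTING ML POINTS WITHOUT MC

**THEOREM 1.** *For every irreducible reversible model and every unrooted binary tree $T$ with $n\ge200$ leaves,*

$$\Lambda(T)\ge2^{(n/4-2)(n/48-3)}.$$

*The bound holds even if only nondegenerate maxima with positive edge lengths are counted.*

PROOF. Mark the leaves, and take $b_g=\varepsilon^{x_g}$ for all fixed edges. For each selection, consider the box $b_g/2\le q_g\le2b_g$. By (4), the derivative $\partial\ell/\partial q_g$ is $1+o(1)$ on the facet $q_g=b_g/2$, and $-1/2+o(1)$ on the facet $q_g=2b_g$. So the box is a trap, and Claim 2 applies. □

## 5. COUNTING ML POINTS UNDER MC

Under MC the pendant edges cannot be given lengths independently. We let the stems of the cherries supply the thresholds instead.

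**THEOREM 2.** *For every irreducible reversible model and every rooted binary tree $T$ with $c\ge400$ cherries,*

$$\Lambda_{MC}(T)\ge2^{(c/8-2)(c/96-3)}.$$

*The bound holds even if only nondegenerate maxima with positive edge lengths are counted.*

PROOF. Let $T_1,T_2$ be the two clades at the root, where $T_1$ has at least $c/2$ cherries. Let $\rho$ be the edge joining them in the unrooted tree.

Shrink $T_2$ to a leaf, mark the cherries of the resulting unrooted tree, and apply Proposition 1 with $m\ge c/2$. Then restore $T_2$ by Remark 1, with exponent $1$ on its pendant edges and $3/2$ on its internal edges. Now $\rho$ and all pendant edges have exponent $1$, and the internal edges of $T_1$ and $T_2$ have larger exponents. Take $b_\rho=4\varepsilon$, and $b_g=\varepsilon^{x_g}$ for the other fixed edges.

As coordinates we use $q_\rho$, the lengths of the internal edges of $T_1$ and $T_2$, and the heights $H_1,H_2$ of their tops. If $T_2$ is a leaf, then $H_2=0$ is omitted. The root has height $(q_\rho+H_1+H_2)/2$. A pendant edge $y$ inside $T_i$ has length

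$$q_y=H_i-\sum_{g\text{ above }y\text{ in }T_i}q_g.$$

For each selection, consider the box

$$|H_i/\varepsilon-1|\le\frac1{10n},\qquad b_g/2\le q_g\le2b_g\quad\text{for each coordinate } q_g.$$

On this box $q_y=H_i(1+o(1))$ and $q_\rho\ge2\varepsilon>|H_1-H_2|$. So for small $\varepsilon$ it lies in the interior of the MC cone, and inside the range (1).

By (4), every pendant edge $y$ inside $T_i$ satisfies

$$\partial\ell/\partial q_y=\varepsilon/H_i-1+o(1),$$

which is at most $1/(5n)$ in absolute value for small $\varepsilon$. The derivative along the coordinate $H_i$ is the sum of these terms. It is positive on the lower facet of $H_i$ and negative on the upper one.

The derivative along a coordinate $q_g$ is the expression (4), minus the terms of the pendant edges below $g$. For $g=\rho$ nothing is subtracted. The subtracted terms total at most $1/5$ in absolute value. So this derivative is at least $4/5-o(1)$ on the lower facet, and at most $-3/10+o(1)$ on the upper one.

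The box is therefore a trap, and Claim 2 applies. □

## 6. THE UPPER BOUND AND THE DEGREE OF ANALYTIC SOLUTIONS

For a general rate matrix, the likelihood equations are not algebraic. We use the following bound.

**THEOREM 3.** *(Khovanskii [13]) Consider $d$ equations in $t\in\mathbb R^d$, each a polynomial of degree at most $\Delta$ in $t$ and in $\nu$ functions $\exp\langle a_i,t\rangle$, where $a_i\in\mathbb R^d$. The system has at most $2^{\nu(\nu-1)/2}\Delta^d(d\Delta+1)^\nu$ nondegenerate real solutions.*

**THEOREM 4.** *For every irreducible reversible model and every binary tree with $n$ leaves, with or without MC, an alignment has at most $2^{Cn^2}$ local ML points, where $C$ depends only on $r$. In a symmetric model, an alignment with $M$ distinct columns has at most $(4nM)^{2n}$.*

PROOF. Take any finite set of local ML points, and surround them by small disjoint compact neighborhoods in the cone. After a sufficiently small linear function is subtracted from $\ell$, each neighborhood still contains a local maximum. This maximum is a critical point on the relative interior of some face of the cone. By Sard's theorem, we can choose the linear function so that all critical points on all faces are nondegenerate.

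A face is determined by its edges of length zero, so there are at most $4^n$ faces. As coordinates $t_1,\dots,t_d$ on a face, where $d\le2n$, take the edge lengths or the positive heights of the contracted tree. The critical equations are

$$\sum_{\hat s_\alpha>0}\hat s_\alpha\,\frac{\partial s_\alpha/\partial t_i}{s_\alpha}=\text{constant},\qquad i=1,\dots,d.\tag{5}$$

A reversible $R$ is diagonalizable with real eigenvalues $\lambda$. So $s_\alpha$ and its derivatives are polynomials of degree at most $2n$ in the functions $\exp(\lambda q_g)$. There are at most $2rn$ such functions, and each $q_g$ is linear in $t$. Clearing denominators in (5) gives equations of degree at most $2nr^n$. By Theorem 3, each face has $2^{O(n^2)}$ nondegenerate critical points.

In a symmetric model $R$ has only one nonzero eigenvalue $\lambda$. Put $y_i=\exp(\lambda t_i)$. Then $s_\alpha$ is a polynomial of degree at most $2n$ in the $y_i$, divided under MC by a monomial. Also $\partial/\partial t_i=\lambda y_i\,\partial/\partial y_i$, so the monomial only alters the constants in (5). Clearing denominators gives polynomial equations of degree at most $2nM$. By Bézout's theorem, they have at most $(2nM)^{2n}$ nondegenerate solutions on each face. □

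Theorems 1, 2 and 4 together give our main result.

**COROLLARY 5.** *Fix an irreducible reversible model. Then $\Lambda(T)=2^{\Theta(n^2)}$, uniformly over unrooted binary trees with $n$ leaves. For each fixed $\kappa>0$, also $\Lambda_{MC}(T)=2^{\Theta(n^2)}$, uniformly over rooted binary trees with at least $\kappa n$ cherries.*

The number of cherries is concentrated around $n/3$ in a Yule tree, and around $n/4$ in a uniformly random tree [14]. So the MC statement covers almost all trees under both distributions.

We can also express the answer in terms of the number of distinct columns.

**COROLLARY 6.** *Consider a symmetric model without MC, and let $n^2\le M\le2^n$. On every binary tree, the largest number of local ML points over alignments with at most $M$ distinct columns is $M^{\Theta(n)}$.*

PROOF. The upper bound is in Theorem 4. For the lower bound, keep only $S'=\min(S,\lfloor M/n\rfloor-2)$ patterns for each $j$ in the proof of Theorem 1. The alignment has at most $2n+kS'\le M$ distinct columns, and at least $(S')^k$ local ML points. For large $n$ we have $S'\ge M^{1/5}$. □

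We turn to analytic solutions. In a symmetric model, let $V$ be the Zariski closure of the set of vectors $[s_\alpha]$. The *ML degree* is the number of complex critical points of $\ell$, for generic data, among the smooth points of $V$ with nonzero coordinates [11]. With two states it is $1$ for the MC fork, $9$ for the MC comb, and $14$ for the unrooted four taxa tree [3, 11].

The pairs consisting of a data vector and a critical point form an irreducible variety, of the same dimension as the data space [12, Theorem 1.6]. Hence the critical points are conjugate over the field of rational functions of the data. Suppose a general solution expresses the $s_\alpha$ rationally in the data and in one root of a univariate polynomial, as the comb solution of [3] does. Then the degree of that polynomial is at least the ML degree.

**COROLLARY 7.** *In a fixed symmetric model, every unrooted binary tree has ML degree $2^{\Theta(n^2)}$. The same holds under MC for rooted binary trees with at least $\kappa n$ cherries, for each fixed $\kappa>0$.*

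PROOF. The vector $[s_\alpha]$ determines the distances between leaves, and hence the real parameters. So the parametrization of $V$ by the variables $y_i$ is generically finite. It is a local isomorphism over a dense open set $V^\circ$ of smooth points in its image.

By the irreducibility just quoted, for generic data all critical points are nondegenerate and lie in $V^\circ$. They lift to distinct nondegenerate complex solutions of the polynomial form of (5), taken without the linear perturbation. So there are at most $(2nr^n)^{2n}$ of them.

The maxima of Theorems 1 and 2 are nondegenerate, so they persist on an open set of real data. By the spanning property in the proof of Claim 2, each of them is a submersive function of the data. For almost all data in this set they therefore lie over $V^\circ$. Their images in $V$ are distinct critical points, which gives the lower bound. □

## 7. RESULTS ON FOUR TAXA

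The short edge limit also bears on the original question of [3]. It shows that one, two and infinity are not the only possible values.

**THEOREM 8.** *In the Neyman model without MC, there is an alignment whose likelihood on the tree $(12)(34)$ has finitely many local maxima, at least three of which have positive edge lengths.*

PROOF. Name a pattern by its taxa in state $1$. Give the patterns $\emptyset,1,2,3,4,12,13,14$ the weights

$$1,\quad2\varepsilon,\quad\eta\varepsilon,\quad2\varepsilon,\quad\eta\varepsilon,\quad\varepsilon,\quad20\varepsilon,\quad6\varepsilon.$$

Let the pendant edges have lengths $\varepsilon t_1,\dots,\varepsilon t_4$, and the central edge $\varepsilon t_5$. As $\varepsilon\to0$, the function $\ell/\varepsilon$, up to an additive constant, converges uniformly on compact subsets of the open orthant to $G+\eta\ln(t_2t_4)+\ln t_5-t_5$, where

$$G=2\ln(t_1t_3)+20\ln(t_1t_3+t_2t_4)+6\ln(t_1t_4+t_2t_3)-\sum_{i=1}^4t_i.$$

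The terms in $t_5$ have a strict maximum at $t_5=1$. We exhibit three strict local maxima of $G$ on the closed orthant.

The point $(7,21,7,21)$ is critical. The Hessian there, in the variables $\ln t_i$, is $-E+\frac95uu^t+\frac32vv^t$, where

$$E=\mathrm{diag}(7,21,7,21),\qquad u=(1,-1,1,-1)^t,\qquad v=(1,-1,-1,1)^t.$$

It is negative definite, because $u^tE^{-1}v=0$ and $u^tE^{-1}u=v^tE^{-1}v=8/21<5/9$.

On the face $t_2=0$, the function $G$ is strictly concave, with its maximum at $(28,0,22,6)$. There $\partial G/\partial t_2=-3/154<0$, so this is a second strict local maximum. The symmetry $t_1\leftrightarrow t_3$, $t_2\leftrightarrow t_4$ gives a third, at $(22,6,28,0)$.

The term $\eta\ln(t_2t_4)$ is at most $O(\eta)$ on bounded sets, tends to $0$ with $\eta$ at interior points, and is $-\infty$ where $t_2t_4=0$. So for a small $\eta>0$ there are three disjoint compact sets in the open orthant, on each of which the limit function has an interior value exceeding all its boundary values. The same then holds for $\ell$ when $\varepsilon$ is small, and for all nearby positive weights.

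Finally, the probabilities that two taxa differ determine the edge lengths smoothly, so $\mathbf q\mapsto[s_\alpha]$ is an immersion. As in Claim 2, for almost all positive weights the critical points on all faces are nondegenerate. By Bézout's theorem they are then finite in number. The exceptional weights form a semialgebraic set of measure zero, so rational weights can be chosen outside it. □

## 8. CONCLUDING REMARKS

The worst case number of local ML points on a binary tree is $2^{\Theta(n^2)}$ in every irreducible reversible model, and on most trees a molecular clock does not reduce this order. In symmetric models the ML degree has the same order. Up to the constant in the exponent, the complex critical points are thus no more numerous than true local maxima can be.

Several questions remain open. We have not optimized the constants, and the exact maximum for four taxa is still unknown. Our maxima are local, and we do not know how many can be global at once.

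The alignments we construct are very long. By Theorem 4, exponential length is necessary for $2^{\Omega(n^2)}$ maxima in a symmetric model, and polynomial length allows at most $2^{O(n\log n)}$. It would be interesting to know whether the latter order is attained.

Finally, Theorem 2 says nothing about MC trees with a bounded number of cherries, such as the comb on $n$ taxa. On four taxa the comb is algebraically harder than the fork. Whether large combs have as many local ML points as balanced trees is open.
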